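# Exact Worst-Case Coverage of Lazy Predictive Inference with a Private Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The DP-Lazy prediction interval of Gao, Raskutti and Willett replaces the $n$ training runs of the jackknife+ by one $(\epsilon,\delta)$-differentially private run and $n$ linearized fits. They proved coverage at least $1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta}$, where $\eta$ is the probability that a stability condition fails. We determine the worst-case coverage of the same interval for exchangeable data. Without any stability condition, we give an exact formula at every sample size. Under their stability condition, we give a closed-form bound that holds at every sample size and, when $\delta=0$, is attained as $n\to\infty$. Privacy loss and instability enter through a product: for $\alpha\le1/4$ and $\epsilon\le1$, the largest possible shortfall from $1-2\alpha$ has order $\epsilon\min\{\alpha,\eta/\alpha\}+\delta$, even for i.i.d. data. All the lower bounds are realized by lazy training of ReLU networks.

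## 1 Introduction

The jackknife+ of Barber et al. (2021) turns any symmetric regression algorithm into a prediction interval with coverage at least $1-2\alpha$. It needs one training run per observation, which is too expensive for most neural networks. Gao, Raskutti and Willett (2023) proposed DP-Lazy PI, which trains the network once under differential privacy (DP) and obtains each leave-one-out model by linearizing around that fit. Their main theorem assumes a stability condition with failure probability $\eta$ and guarantees coverage at least
$$1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta}. \tag{1}$$
At the parameters of their experiments, (1) is below $0.37$, against a target of $0.8$. It is vacuous whenever $\epsilon\ge1/18$.

Later work treats approximate refitting and privacy separately. Cong and Liu (2026) analyze approximate leave-one-out intervals under assumptions on the regression model. The tournament correction of Bhattacharyya, Zhang and Barber (2026) gives coverage $1-2\alpha$ for approximate fits, but in general it again needs a run for each deleted observation.

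On the privacy side, a standard argument transfers an error probability from one input of a private algorithm to another (Dwork et al., 2015; Zrnic and Jordan, 2023). It has been used for conformal sets by Hegazy et al. (2025), Wu et al. (2026) and Cho and Awan (2026). The result closest to ours is Theorem 1 of Cho and Awan. It shows that this transfer is sharp for sets computed from the private output alone, when adjacent data sets differ by the addition of a record. Adapted to DP-Lazy PI, the transfer argument gives coverage
$$1-2\alpha e^\epsilon-\delta \tag{2}$$
(see Remark 2). We therefore regard (2) as the benchmark. It gains nothing from stability, and it is vacuous once $2\alpha e^\epsilon\ge1$.

This paper finds what privacy and stability guarantee together. We leave the algorithm and the hypotheses of Gao et al. unchanged. Theorem 1 improves both (1) and (2), and Theorem 2 gives matching examples. For instance, under pure privacy the coverage is at least
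$$1-2\alpha-(e^\epsilon-1)\,\eta/\alpha ,$$
and the coefficient of $\eta$ cannot be reduced. The loss is linear in $\eta$, and it disappears when *either* $\epsilon$ or $\eta$ tends to zero.

## 2 Preliminaries

Throughout, $n\ge2$, $0<\alpha<1/2$, $\epsilon\ge0$ and $0\le\delta\le1$. We write
$$N=n+1,\qquad k=\lfloor\alpha N\rfloor,\qquad m=2k-1,\qquad \kappa=e^\epsilon-1 .$$
For numbers $v_1,\dots,v_n$, let $Q^-_\alpha\{v_j\}$ be the $k$th smallest and $Q^+_\alpha\{v_j\}$ the $(N-k)$th smallest. We assume $k\ge1$, since otherwise the intervals below are the whole line by convention.

### 2.1 Distribution-free Prediction Intervals

The observations $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$, $i\in[N]$, are exchangeable. The training set is $\mathcal D=(Z_1,\dots,Z_n)$, the test point is $Z_N$, and $\mathcal D_{\setminus j}$ is $\mathcal D$ without $Z_j$.

**Jackknife+ prediction interval.** Given predictors $\hat\mu_1,\dots,\hat\mu_n$, residuals $R_j=|Y_j-\hat\mu_j(X_j)|$ and a relaxation $\nu\ge0$, put
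$$\widehat C^{\nu}_{\alpha,n}(x)=\Big[\,Q^-_\alpha\{\hat\mu_j(x)-R_j\}-\nu,\ \ Q^+_\alpha\{\hat\mu_j(x)+R_j\}+\nu\,\Big]. \tag{3}$$
The jackknife+ is the case where $\nu=0$ and $\hat\mu_j$ is trained on $\mathcal D_{\setminus j}$ alone. In DP-Lazy PI, $\hat\mu_j$ also depends on $Z_j$ through a shared initialization.

## 3 Method and Algorithm

This section recalls the procedure of Gao et al. (2023).

### 3.1 Lazy Estimation

Let $f(x;\theta)$ be a network and let $\lambda>0$. Lazy estimation, motivated by Chizat et al. (2019), runs ridge regression on the linearization of $f$ at $\theta$:
$$\mathrm{LAZY}_\lambda(\theta;D)=\theta+\operatorname*{argmin}_{\Delta}\Big\{\sum_{(x,y)\in D}\big(y-f(x;\theta)-\Delta^\top\nabla_\theta f(x;\theta)\big)^2+\lambda\|\Delta\|^2\Big\}.$$
Write $\mu(x;\theta,D)=f(x;\mathrm{LAZY}_\lambda(\theta;D))$. Our coverage guarantees use only that $\mu$ is measurable and does not depend on the order of $D$. They therefore also hold for other losses and other symmetric fine-tuning rules.

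### 3.2 Differentially Private Initialization

**Definition 1** (Dwork et al., 2006). A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$$
for every measurable $E$ and all $D,D'$ that differ by the replacement of one record.

Replacement is the adjacency used in the proof of Gao et al. We also take $\mathcal A$ to be symmetric, meaning that the law of $\mathcal A(D)$ does not depend on the order of $D$. Their appeal to the jackknife+ theorem requires this, and DP-SGD (Abadi et al., 2016) satisfies it.

### 3.3 The DP-Lazy Interval

1. Compute $\hat\theta=\mathcal A(\mathcal D)$.
2. For each $j\in[n]$, set $\hat\mu_j=\mu(\,\cdot\,;\hat\theta,\mathcal D_{\setminus j})$.
3. Report the interval (3).

We denote its miscoverage, over the data and the randomness of $\mathcal A$, by
$$\mathrm{err}=\mathbb P\big(Y_N\notin\widehat C^\nu_{\alpha,n}(X_N)\big).$$

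## 4 Coverage Guarantee

Let $\hat\theta_{\setminus j}=\mathcal A(\mathcal D_{\setminus j})$. As in the proof of Gao et al., this run is independent of $\hat\theta$ given the data. Their stability condition is
$$\mathbb P\Big(\big|\mu(X_N;\hat\theta,\mathcal D_{\setminus j})-\mu(X_N;\hat\theta_{\setminus j},\mathcal D_{\setminus j})\big|>\nu/2\Big)\le\eta . \tag{4}$$
By symmetry, the left side does not depend on $j$. For $\eta>0$ define
$$u=\min\Big\{1,\ \alpha+\frac{\eta}{2\alpha}+\sqrt{\Big(\alpha+\frac{\eta}{2\alpha}\Big)^2+2\kappa\eta}\Big\},\qquad \Psi(\alpha,\epsilon,\eta)=\frac{2\alpha e^\epsilon u}{u+2\alpha\kappa}. \tag{5}$$
Then $2\alpha<u\le1$, and the quadratic formula gives
$$\frac{\alpha u(u-2\alpha)}{u+2\alpha\kappa}\le\eta,\qquad\text{with equality if }u<1. \tag{6}$$

**Theorem 1.** *Let the data be exchangeable, let $\mathcal A$ be symmetric and $(\epsilon,\delta)$-DP, and let $\nu\ge0$.*

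*(a) With no stability assumption,*
$$\mathrm{err}\le\frac{me^\epsilon+n\delta}{N+m\kappa}\le\frac{2\alpha e^\epsilon+\delta}{1+2\alpha\kappa}.$$

*(b) If (4) holds with $\eta>0$, then*
$$\mathrm{err}\le\Psi(\alpha,\epsilon,\eta)+\frac{2u^2}{(u-2\alpha)^2}\,\delta .$$

*(c) If (4) holds with $\eta\ge0$, then*
$$\mathrm{err}\le2\alpha+(e^\epsilon-e^{-\epsilon})\frac{\eta}{\alpha}+2\delta .$$

Part (b) has the exact leading term. Part (c) gives up this exactness in exchange for an absolute constant in front of $\delta$.

To state the converse, call a ReLU network, a symmetric $(\epsilon,\delta)$-DP initializer and a law for the data an *instance*. Instances may depend on $n$.

**Theorem 2.** *Fix $\alpha,\epsilon,\delta$, and any $\lambda>0$, $\nu\ge0$ and $\eta>0$.*

*(a) For every $n$, some exchangeable instance has*
$$\mathrm{err}=\min\Big\{1,\frac{me^\epsilon+n\delta}{N+m\kappa}\Big\}.$$
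*There are also i.i.d. instances with $\mathrm{err}\to\min\{1,(2\alpha e^\epsilon+\delta)/(1+2\alpha\kappa)\}$ as $n\to\infty$.*

*(b) For all large $n$ there are exchangeable instances that are $(\epsilon,0)$-DP and satisfy (4), with $\mathrm{err}\to\Psi(\alpha,\epsilon,\eta)$.*

*(c) If $\alpha\le1/4$, then for all large $n$ there are i.i.d. instances satisfying (4), with*
$$\liminf_{n\to\infty}\mathrm{err}\ge2\alpha+\max\Big\{\tanh(\epsilon/2)\min\Big(\alpha,\frac{\eta}{16\alpha}\Big),\ \frac\delta2\Big\}.$$

Thus, under pure privacy, $1-\Psi$ is the best coverage guarantee that depends only on $(\alpha,\epsilon,\eta)$. For general $\delta$ we obtain the order of the loss in all four parameters.

**Corollary 1.** *Let $\alpha\le1/4$, $\epsilon\le1$ and $\eta>0$, and put $G=\epsilon\min\{\alpha,\eta/\alpha\}+\delta$. Over all $n$ and all instances satisfying (4),*
$$G/37\le\sup\mathrm{err}-2\alpha\le4G .$$
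*The same bounds hold if the supremum is restricted to i.i.d. data.*

*Proof.* For $\epsilon\le1$ we have $\kappa\le2\epsilon$ and $e^\epsilon-e^{-\epsilon}\le3\epsilon$, so Theorem 1(a) and (c) give the upper bound. Also $\tanh(\epsilon/2)\ge0.46\,\epsilon$. Theorem 2(c) then gives an excess of at least $\max\{(G-\delta)/35,\ \delta/2\}\ge G/37$. ∎

**Remark 1** (Comparison with (1)). The quantity $2\alpha e^\epsilon/(1+2\alpha\kappa)$ is obtained by adding $\epsilon$ to the log-odds of $2\alpha$, as in the familiar posterior-odds reading of pure DP. The logistic function has slope at most $1/4$, so Theorem 1(a) gives
$$\mathrm{err}\le2\alpha+\epsilon/4+\delta.$$
This implies (1), and it needs neither (4) nor any relaxation. When (4) does hold, (6) gives
$$\Psi-2\alpha=\frac{2\alpha\kappa(u-2\alpha)}{u+2\alpha\kappa}\le\frac{2\kappa\eta}{u}\le\frac{\kappa\eta}{\alpha}.$$
As $\eta\to0$, the first inequality becomes an equality and $u\to2\alpha$. Hence the coefficient $\kappa/\alpha$ is optimal.

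**Remark 2** (Comparison with (2)). In the notation of Section 4.1, suppose that one law $P_0$ satisfies $P_i(E)\le e^\epsilon P_0(E)+\delta$ for all $i$ and $E$. Averaging this over the events $\{i\in S\}$ gives (2). Under replacement adjacency one can take $P_0=P_1$. Under addition or deletion one can take the law of $\mathcal A(Z_1,\dots,Z_N)$, as Cho and Awan do.

An algorithm that is $(\epsilon,\delta)$-DP under addition or deletion satisfies Definition 1 with parameters $(2\epsilon,(1+e^\epsilon)\delta)$. The initializers in Theorem 2(c) are private under both conventions. So Corollary 1 holds under either convention, up to its absolute constants.

### 4.1 Proof Overview of Theorem 1

Condition on all $N$ observations, and let each of them in turn be the test point. Write $Z_{-i}$ and $Z_{-ij}$ for the sample with the indicated observations removed, and let $P_i$ be the law of $\mathcal A(Z_{-i})$. For $i\ne j$ define
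$$R_{ij}(\theta)=|Y_i-\mu(X_i;\theta,Z_{-ij})|.$$
Say that $i$ *beats* $j$ at $\theta$ if $R_{ij}(\theta)>R_{ji}(\theta)+\nu$. Let $S(\theta)$ be the set of indices that beat at least $N-k$ others, and put
$$p_i=P_i\{\theta:i\in S(\theta)\}.$$
The miscoverage is at most the expected average of the $p_i$. Three facts control this average.

1. For every fixed $\theta$, the counting argument of Barber et al. gives $|S(\theta)|\le m$. Thus changing $\theta$ can move the set $S(\theta)$ but cannot enlarge it beyond $m$ points.
2. Any two of the laws $P_i$ are close, by privacy. Together with the first fact this proves (a).
3. Stability restricts where $S(\theta)$ can move. We build a reference tournament from the runs $\mathcal A(Z_{-ij})$. An index with too many losses in that tournament can enter $S(\theta)$ only if many predictions change.

For (b) and (c), we split each $p_i$ into parts, with weights determined by the number of reference losses of $i$. One part is bounded by privacy and the other by stability. Appendix A gives the weights.

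## 5 Numerical Comparison

Table 1 evaluates the guarantees at $\alpha=0.1$. The first row uses the privacy parameters from the experiments of Gao et al. By Theorem 2, the bounds behind the last three entries in the final column cannot be improved uniformly in $n$.

**Table 1.** Guaranteed coverage, rounded down.

| $\epsilon$ | $\delta$ | $\eta$ | Bound (1) | Bound (2) | Theorem 1 |
|---|---|---|---|---|---|
| 0.01 | $10^{-3}$ | $10^{-3}$ | 0.345 | 0.796 | 0.797 |
| 1 | 0 | not assumed | none | 0.456 | 0.595 |
| 1 | 0 | $10^{-3}$ | vacuous | 0.456 | 0.784 |
| 3 | 0 | $10^{-3}$ | vacuous | vacuous | 0.683 |

Theorem 1(a) also gives a choice of level that involves no unknown quantity. To guarantee miscoverage at most $\beta\in(\delta,1)$, take $\nu=0$ and $2\alpha=(\beta-\delta)/(e^\epsilon-\beta\kappa)$.

## 6 Discussion and Limitations

When $\delta$ is small, DP-Lazy PI keeps nearly the full jackknife+ guarantee in two situations. One is that $\epsilon$ is small, however unstable the network. The other is that the predictions are stable and $\epsilon$ is merely bounded.

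Gao et al. asked whether their procedure has a guarantee when the privacy mechanism is removed. Condition (4) alone cannot supply one. With $\delta=1$, the first construction in Appendix B.4 has a deterministic initializer, i.i.d. data, $\eta\to0$ and coverage tending to zero.

The sharpness results have three limitations.

- They concern the class of all private initializers and use networks built for the purpose. DP-SGD on a given architecture may do better.
- The example attaining $\Psi$ is exchangeable but not i.i.d. It also uses the fact that Definition 1 does not link sample sizes $n$ and $n-1$. For i.i.d. data under (4), we determine the loss only up to constants, in the range of Corollary 1.
- Under (4), we do not determine the exact dependence on $\delta$.

Finally, all the guarantees here are marginal over the training data.

## A Appendix

### A.1 Complete Proof of Theorem 1

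We use the notation of Section 4.1. For a vector $v$ write $\langle v\rangle=N^{-1}\sum_{i=1}^Nv_i$, with products of vectors taken coordinatewise. Up to order, $Z_{-i}$ and $Z_{-j}$ differ in one record, so
$$P_i(E)\le e^\epsilon P_j(E)+\delta\qquad\text{for all }i,j,E. \tag{7}$$
We need three lemmas, which are proved in Section A.2.

**Lemma A.1.** *For every $\theta$, $|S(\theta)|\le m\le2\alpha N$. Moreover, $\mathrm{err}\le\mathbb E\langle p\rangle$.*

**Lemma A.2** (Privacy with weights). *Let $g_i\ge0$ and $0\le y_i\le y_*$ be numbers that do not depend on $\theta$. Suppose that $\langle y\rangle>2\alpha y_*$ and that $e^\epsilon g_i+y_i\le\langle y\rangle/(2\alpha)$ for all $i$. Then*
$$\langle(g+y)p\rangle\le\langle y\rangle+\delta\,\frac{\langle g\rangle\langle y\rangle}{\langle y\rangle-2\alpha y_*}.$$

**Lemma A.3** (Stability with weights). *Assume (4). There are nonnegative random variables $d_1,\dots,d_N$ and $\hat\eta$, which are functions of the data and of auxiliary randomness, such that $\mathbb E\hat\eta\le\eta$ and the following hold for every realization.*

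*(i) For every $v\ge0$, $\ \langle(v-\alpha-d)_+\rangle\le v^2/2$.*

*(ii) If $c\ge0$ and $0\le t_i\le cd_i$ for all $i$, then $\langle tp\rangle\le ce^\epsilon\hat\eta+(c\alpha+\langle t\rangle)\delta$.*

In each part below we fix the data and the auxiliary randomness, bound $\langle p\rangle$, and then take expectations using Lemma A.1.

**Proof of (a).** Enlarge $S(\theta)$ to a set $S'(\theta)$ of size exactly $m$ by adding the smallest missing indices. Put $p_i'=P_i(i\in S')\ge p_i$. By (7),
$$P_i(i\in S',\,j\notin S')\le e^\epsilon P_j(i\in S',\,j\notin S')+\delta .$$
Sum over the $Nn$ ordered pairs $i\ne j$ and divide by $N$. This gives
$$(N-m)\langle p'\rangle\le e^\epsilon m(1-\langle p'\rangle)+n\delta ,$$
which rearranges to the first bound. The second follows because $m/N\le2\alpha$ and $a\mapsto(ae^\epsilon+\delta)/(1+a\kappa)$ is increasing for $\delta\le1$.

**Proof of (b).** If $u=1$, the claim follows from (a). Suppose $u<1$, and put
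$$\rho=\frac{4\alpha e^\epsilon}{u^2+4\alpha\kappa(u-\alpha)},\qquad y_*=\rho(u-\alpha),\qquad c=\kappa\rho e^{-\epsilon}.$$
The definition of $\rho$ is equivalent to
$$e^\epsilon-\kappa\rho(u-\alpha)=\frac{\rho u^2}{4\alpha}. \tag{8}$$
Since $u-\alpha\ge\alpha$, we also have $c\alpha\le1$.

The numbers $\rho(u-\alpha-d_i)_+$ lie in $[0,y_*]$, and their average is at most $\rho u^2/2$ by Lemma A.3(i). Also $\rho u^2/2\le y_*$, because $u^2/2\le u/2\le u-\alpha$. By increasing these numbers we can therefore choose $y_i$ with
$$\rho(u-\alpha-d_i)_+\le y_i\le y_*,\qquad\langle y\rangle=\rho u^2/2 .$$
Define
$$t_i=\min\{1,cd_i\},\qquad g_i=(1-y_i-t_i)_+ .$$
Then $g_i+y_i+t_i\ge1$ and $g_i+t_i\le1$.

We check the hypotheses of Lemma A.2. First,
$$\langle y\rangle-2\alpha y_*=\rho(u-2\alpha)^2/2>0 .$$
If $g_i=0$, this already gives $e^\epsilon g_i+y_i\le y_*\le\langle y\rangle/(2\alpha)$. If $g_i>0$, then $t_i=cd_i$, and by (8),
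$$e^\epsilon g_i+y_i=e^\epsilon-\kappa(y_i+\rho d_i)\le e^\epsilon-\kappa\rho(u-\alpha)=\frac{\langle y\rangle}{2\alpha}.$$

Put $K=u^2/(u-2\alpha)^2\ge1$. Lemmas A.2 and A.3(ii) give
$$\begin{aligned}\langle p\rangle&\le\langle(g+y)p\rangle+\langle tp\rangle\\&\le\frac{\rho u^2}2+\kappa\rho\hat\eta+\big(K\langle g\rangle+\langle t\rangle+c\alpha\big)\delta\\&\le\frac\rho2\,(u^2+2\kappa\hat\eta)+2K\delta .\end{aligned}$$
Take expectations. Equality holds in (6), so
$$u^2+2\kappa\eta=u\cdot\frac{u^2+4\alpha\kappa(u-\alpha)}{u+2\alpha\kappa}.$$
Hence $\frac\rho2(u^2+2\kappa\eta)=\Psi$, which proves (b).

**Proof of (c).** Lemma A.3(i) with $v=2\alpha$ shows that the numbers $(1-d_i/\alpha)_+$ have average at most $2\alpha$. Increase them to $y_i\in[0,1]$ with $\langle y\rangle=2\alpha$. Put $t_i=1-y_i$, so that $0\le t_i\le d_i/\alpha$ and $\langle t\rangle=1-2\alpha$. Define
$$a_+=\langle tp\rangle,\qquad a_-=\langle y(1-p)\rangle .$$
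Then $\langle p\rangle-2\alpha=a_+-a_-$. Lemma A.3(ii) with $c=1/\alpha$ gives
$$a_+\le e^\epsilon\hat\eta/\alpha+(2-2\alpha)\delta . \tag{9}$$

Next we show that $a_-$ cancels part of $a_+$. Let $p^0_i=P_1(i\in S)$. Lemma A.1 gives $\langle p^0\rangle\le2\alpha=\langle y\rangle$, which is the same as $\langle tp^0\rangle\le\langle y(1-p^0)\rangle$. Using (7) before and after this inequality,
$$\begin{aligned}a_+&\le e^\epsilon\langle tp^0\rangle+(1-2\alpha)\delta\\&\le e^\epsilon\langle y(1-p^0)\rangle+(1-2\alpha)\delta\\&\le e^{2\epsilon}a_-+(2\alpha e^\epsilon+1-2\alpha)\delta .\end{aligned}$$
With $z=e^{-\epsilon}$, this and (9) give
$$\begin{aligned}a_+-a_-&\le(1-z^2)a_++\big(2\alpha z+(1-2\alpha)z^2\big)\delta\\&\le(e^\epsilon-e^{-\epsilon})\frac{\hat\eta}\alpha+\big(2-2\alpha(1-z)-z^2\big)\delta .\end{aligned}$$
The coefficient of $\delta$ is at most $2$. Taking expectations proves (c). ∎

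### A.2 Proofs of Supporting Lemmas

**Proof of Lemma A.1.** This is the argument of Barber et al. (2021, Theorem 1), applied at a fixed $\theta$. A member of $S(\theta)$ fails to beat at most $k-1$ other indices. In each pair of members, at least one fails to beat the other. So $s=|S(\theta)|$ satisfies $\binom s2\le s(k-1)$, and $s\le2k-1$.

If $Y_N$ lies above the interval (3), then $Y_N>\hat\mu_j(X_N)+R_j+\nu$ for at least $N-k$ indices $j$. If it lies below, then $Y_N<\hat\mu_j(X_N)-R_j-\nu$ for at least $n-k+1=N-k$ indices. Since $R_j=R_{jN}(\hat\theta)$, in both cases $N\in S(\hat\theta)$. Thus $\mathrm{err}\le\mathbb Ep_N$. Exchangeability and the symmetry of $\mathcal A$ and $\mu$ give $\mathbb Ep_i=\mathbb Ep_N$ for every $i$. ∎

**Proof of Lemma A.2.** Let $w_i$ be the density of $P_i$ with respect to $\sum_jP_j$. Applying (7) to the set $\{w_i>e^\epsilon w_j\}$ gives $\int(w_i-e^\epsilon w_j)_+\le\delta$.

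Fix $\theta$, and write $S=S(\theta)$ and $y_{\rm out}=\sum_{j\notin S}y_j$. Since $|S|\le2\alpha N$, the hypotheses give
$$y_{\rm out}\ge N(\langle y\rangle-2\alpha y_*)>0,\qquad e^\epsilon\sum_{i\in S}g_i\le N\langle y\rangle-\sum_{i\in S}y_i=y_{\rm out}. \tag{10}$$
For each $i$, average the inequality $w_i\le e^\epsilon w_j+(w_i-e^\epsilon w_j)_+$ over $j\notin S$ with weights $y_j/y_{\rm out}$. Multiply by $g_i$ and sum over $i\in S$. By (10),
$$\sum_{i\in S}g_iw_i\le\sum_{j\notin S}y_jw_j+\frac{\sum_{i,j\in[N]}g_iy_j(w_i-e^\epsilon w_j)_+}{N(\langle y\rangle-2\alpha y_*)}.$$
Integrating over $\theta$ and dividing by $N$ gives
$$\langle gp\rangle\le\langle y(1-p)\rangle+\delta\,\frac{\langle g\rangle\langle y\rangle}{\langle y\rangle-2\alpha y_*},$$
which is the claim. ∎

**Proof of Lemma A.3.** Given the data, draw $\theta_{ij}=\theta_{ji}$ from the law of $\mathcal A(Z_{-ij})$, independently for each unordered pair. For $i\ne j$ define
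$$B_{ij}=\big\{\theta:|\mu(X_i;\theta,Z_{-ij})-\mu(X_i;\theta_{ij},Z_{-ij})|>\nu/2\big\},\qquad\hat\eta=\frac1{N^2}\sum_{i\ne j}P_i(B_{ij}).$$
By exchangeability and symmetry, $\mathbb E\,P_i(B_{ij})$ equals the left side of (4). Hence $\mathbb E\hat\eta\le\eta$.

Write $i\prec j$ if $R_{ij}(\theta_{ij})<R_{ji}(\theta_{ij})$, or if these are equal and $i<j$. For $i\ne j$, exactly one of $i\prec j$ and $j\prec i$ holds. This is the reference tournament. Let
$$\ell_i=\#\{j:i\prec j\},\qquad d_i=\Big(\frac{\ell_i+1/2}{N}-\alpha\Big)_+ .$$

*(i)* We use Landau's (1953) inequality for tournament scores. The resulting bound is a form of the convex-order property of the jackknife+ proved by Gasparin (2026, Theorem 2.4). If $I\subseteq[N]$ has size $xN$, counting the pairs inside $I$ gives $\sum_{i\in I}(\ell_i+1/2)\ge|I|^2/2$. Since $\alpha+d_i\ge(\ell_i+1/2)/N$,
$$\frac1N\sum_{i\in I}(v-\alpha-d_i)\le vx-\frac{x^2}2\le\frac{v^2}2 .$$
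Take $I=\{i:v-\alpha-d_i>0\}$.

*(ii)* If $i\prec j$ and $\theta\notin B_{ij}\cup B_{ji}$, then
$$R_{ij}(\theta)\le R_{ij}(\theta_{ij})+\nu/2\le R_{ji}(\theta_{ij})+\nu/2\le R_{ji}(\theta)+\nu,$$
so $i$ does not beat $j$ at $\theta$.

Suppose that $d_i>0$ and $i\in S(\theta)$. Then $i$ beats at least $\ell_i-(k-1)\ge Nd_i$ of the indices $j$ with $i\prec j$. For each of these, $\theta\in B_{ij}\cup B_{ji}$. Integrating with respect to $P_i$ and applying (7) to $B_{ji}$,
$$Nd_ip_i\le\sum_{j:\,i\prec j}\big(P_i(B_{ij})+e^\epsilon P_j(B_{ji})+\delta\big).$$
Put $\eta_i=N^{-1}\sum_{j:\,i\prec j}\big(P_i(B_{ij})+P_j(B_{ji})\big)$. Each unordered pair appears in exactly one $\eta_i$, so the $\eta_i$ have average $\hat\eta$. Since $\ell_i\le N(\alpha+d_i)$,
$$d_ip_i\le e^\epsilon\eta_i+(\alpha+d_i)\delta .$$
Multiplying by $t_i/d_i\le c$ gives $t_ip_i\le ce^\epsilon\eta_i+(c\alpha+t_i)\delta$. This also holds when $d_i=0$, because then $t_i=0$. Average over $i$. ∎

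## B Appendix. Proof of Theorem 2

In each construction it is enough to bound $\mathrm{err}$ from below, since Theorem 1 supplies the matching upper bounds in (a) and (b).

### B.1 Two Building Blocks

All examples have a finite feature set $\mathcal X$, identified with a set of positive integers, and responses $Y=N^X$. A data set is then a multiset of features. The first lemma shows that lazy training can produce any prescribed residuals.

**Lemma B.1.** *There is a ReLU network $f$, with all weights and biases trainable, that has the following property. For every real function $r(x,D)$ of a point $x\in\mathcal X$ and a multiset $D$ of $n-1$ points of $\mathcal X$, there is a parameter $\theta_r$ at which $f(x;\cdot)$ is differentiable and*
$$\mu(x;\theta_r,D)=N^x-(\nu+1)\,r(x,D)\qquad\text{for all }x,D.$$

*Proof.* The positive integer $s(D)=\sum_{x\in D}N^x$ determines $D$, through its digits in base $N$. Put $\Lambda=3(n-1)+\lambda$. Take a hidden unit $h=\mathrm{ReLU}(\beta_1)$ and the output
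$$f=\beta_2h+\beta_3+\sum_{x',D'}\gamma_{x',D'}\,\mathrm{ReLU}\Big(1-2|x-x'|-2\big|\Lambda(h-1)-s(D')\big|\Big).$$
Each absolute value is a sum of two ReLU units. The coefficients shown as fixed numbers are the values of trainable parameters at $\theta_r$. Set $(\beta_1,\beta_2,\beta_3)=(1,1,-1)$.

At $\theta_r$ we have $h=1$, so every outer ReLU in the sum has argument at most $-1$. The sum therefore vanishes in a neighborhood of $\theta_r$. It follows that $f(x;\theta_r)=0$, and that the gradient is $(1,1,1)$ in the $\beta$ coordinates and zero in all others.

The ridge step thus adds $\zeta(D)=s(D)/\Lambda$ to each $\beta_l$ and changes nothing else. After this step, $\Lambda(h-1)=s(D)$. The outer ReLU indexed by $(x,D)$ equals $1$ and all the others equal $0$, so
$$\mu(x;\theta_r,D)=3\zeta(D)+\zeta(D)^2+\gamma_{x,D}.$$
Choose $\gamma_{x,D}$ to give the required value. ∎

We can now specify an initializer by a symmetric private mechanism with output $\omega$, together with a table $r=r_\omega$ of nonnegative integers. The initializer returns $\theta_{r_\omega}$, and it is private by post-processing.

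Write $r_{ij}=r(X_i,Z_{-ij})$. Since $R_{ij}=(\nu+1)r_{ij}$, index $i$ beats $j$ exactly when $r_{ij}>r_{ji}$. All signed residuals are nonnegative, so $N$ beats $j$ exactly when $Y_N>\hat\mu_j(X_N)+R_j+\nu$. Therefore
$$\#\{j\le n:r_{Nj}\le r_{jN}\}\le k-1\quad\Longrightarrow\quad Y_N\notin\widehat C^\nu_{\alpha,n}(X_N). \tag{11}$$

The second building block is randomized response (Warner, 1965), applied to membership in the data set. The noisy histogram in the hard instance of Cho and Awan (2026) plays a similar role.

**Lemma B.2** (Flag mechanism). *Let $0<b<1$ and $q=\min\{1,(be^\epsilon+\delta)/(1+b\kappa)\}$. Output independent bits $\omega(x)$, $x\in\mathcal X$, with mean $b$ if $x$ occurs in the input and mean $q$ otherwise. This mechanism is $(\epsilon,\delta)$-DP under replacement, and also under addition or deletion.*

*Proof.* The choice of $q$ gives
$$b(1-q)\le q(1-b)\le e^\epsilon b(1-q)+\delta .$$
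Passing to an adjacent input changes the means of at most two bits. If two change, their means go from $(b,q)$ to $(q,b)$. The outcomes $00$ and $11$ keep their probabilities, while $01$ and $10$ exchange the probabilities $q(1-b)$ and $b(1-q)$. The display then gives the privacy inequality. The case where one bit changes is a marginal of this case. ∎

### B.2 Proof of Part (a)

**Exchangeable data.** Let $(X_1,\dots,X_N)$ be a uniformly random ordering of $[N]$. Then $X_i$ and $Z_{-ij}$ determine $X_j$, so $r_{ij}$ can be any function $r(X_i,X_j)$. Table entries that never occur are set to zero. On every set of odd size fix a regular tournament, written $x\to x'$. For example, arrange the set in a cycle and let each element point to the next half of the others.

Let $q=\min\{1,(me^\epsilon+n\delta)/(N+m\kappa)\}$. We use subset selection, as in Ye and Barg (2018). The mechanism finds the smallest $x_0\in[N]$ absent from its input. With probability $q$ it outputs a uniform $m$-subset $\omega$ of $[N]$ containing $x_0$. Otherwise it outputs a uniform $m$-subset avoiding $x_0$.

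To check privacy, compare the laws for two values $x_0\ne x_0'$. A set containing both or neither has the same probability under the two laws. The sets containing only $x_0$ have total probabilities $q(N-m)/n$ and $(1-q)m/n$, each spread uniformly. For the sets containing only $x_0'$, these probabilities are exchanged. Privacy follows from
$$(1-q)m\le q(N-m)\le e^\epsilon(1-q)m+n\delta .$$

Set $r(x,x')=0$ if $x\notin\omega$. For $x\in\omega$, set $r(x,x')=2$ if $x'\in\omega$ and $x\to x'$ in the tournament on $\omega$, and set $r(x,x')=1$ otherwise. A member of $\omega$ then fails to beat exactly $(m-1)/2=k-1$ points. On the training set we have $x_0=X_N$, so (11) gives $\mathrm{err}\ge q$.

**Independent data.** Let $L=5^N$. Each feature encodes four independent coordinates $(V,W,\sigma,F)$. Here $V$ is uniform on $\{0,\dots,L-1\}$, $W$ is uniform on $[L]$, $\sigma$ is a uniform sign, and $F$ is Bernoulli$(b)$. The coordinates $V$ and $F$ are needed only in Section B.4. Following the parity construction of Barber et al. (2021, Theorem 2), put
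$$T_{ij}=L+1+W_i\prod_{l\ne i,j}\sigma_l\ \in\ \{1,\dots,2L+1\}.$$

With probability tending to one the $W_l$ are distinct, and we work on this event. The flags $\omega(X_l)$ of Lemma B.2 are then independent of each other and of the data. They have mean $b$ for $l\le n$ and mean $q$ for $l=N$. Also,
$$T_{Nj}-T_{jN}=\sigma_j(W_N-W_j)\prod_{l\le n}\sigma_l .$$
Let $J\subseteq[n]$ be any set determined by the variables $V_l,W_l,F_l$ and $\omega(X_l)$. Given these variables, $\xi=\#\{j\in J:\sigma_j(W_N-W_j)<0\}$ is Binomial$(|J|,1/2)$. The number of $j\in J$ with $T_{Nj}\le T_{jN}$ is either $\xi$ or $|J|-\xi$. Hence
$$\#\{j\in J:T_{Nj}\le T_{jN}\}=|J|/2+O_P(\sqrt n). \tag{12}$$

Now use the flag mechanism with $b=2\alpha(1-n^{-1/3})$, and set $r_{ij}=\omega(X_i)T_{ij}$. A flagged test point beats every unflagged point. By (12), applied to the flagged training points, it fails to beat
$$\alpha n-\alpha n^{2/3}+O_P(\sqrt n) \tag{13}$$
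points. This is at most $k-1$ with probability tending to one. By (11), $\mathrm{err}\ge q-o(1)$, and $q$ has the required limit. ∎

### B.3 Proof of Part (b)

Again let the features be a uniformly random ordering of $[N]$. On inputs of size $n$, use the flag mechanism with $\delta=0$ and $b=2\alpha/u$. Then
$$q=\frac{2\alpha e^\epsilon}{u+2\alpha\kappa},\qquad1-q=\frac{u-2\alpha}{u+2\alpha\kappa},\qquad uq=\Psi .$$
On inputs of size $n-1$, output the constant $\omega\equiv1$. This algorithm satisfies Definition 1 with parameters $(\epsilon,0)$.

Let $M$ be the largest odd integer not exceeding $uN-N^{2/3}$, and fix a regular tournament on $[M]$. Define
$$r(x,x')=\begin{cases}0,&x\notin[M],\\ 0,&x,x'\in[M],\ x\to x',\ (\omega(x),\omega(x'))=(0,1),\\ 2,&x,x'\in[M],\ x\to x',\ (\omega(x),\omega(x'))\ne(0,1),\\ 1,&\text{otherwise.}\end{cases}$$

*Stability.* The two predictions in (4) differ only if $X_N,X_j\in[M]$, $X_N\to X_j$, and their flags in the full run are $(0,1)$. By (6), this has probability
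$$\frac{M(M-1)}{2N(N-1)}\,(1-q)\,b\le\frac{u^2}2(1-q)\,b=\frac{\alpha u(u-2\alpha)}{u+2\alpha\kappa}\le\eta .$$

*Miscoverage.* The event that $X_N\in[M]$ and $\omega(X_N)=1$ has probability $qM/N\to\Psi$. On this event, the only points that the test point fails to beat are the flagged $x'\in[M]$ with $x'\to X_N$. Their number is Binomial$((M-1)/2,b)$, with mean $\alpha N-bN^{2/3}/2+O(1)$ and variance $O(N)$. By Chebyshev's inequality it is at most $k-1$ with probability tending to one. Now (11) gives $\mathrm{err}\ge\Psi-o(1)$. ∎

### B.4 Proof of Part (c)

We give one construction for each term in the maximum. Both use the i.i.d. features of Section B.2, and both use the same mechanism at every sample size.

**The term in $\delta$.** Take $b=2\alpha(1-n^{-1/3})$. With probability $\delta$ the mechanism outputs the set $\omega$ of features in its input. Otherwise it outputs $\omega=\emptyset$. This is $(0,\delta)$-DP under either adjacency. Put
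$$r_{ij}=\mathbf 1\{X_i\notin\omega\}\,(1+F_iT_{ij}).$$
The predictions in (4) agree unless $X_N$ equals a training feature. This has probability at most $n/L$, so (4) holds for large $n$.

Suppose that the $W_l$ are distinct. If the training features are released, the test point beats every other point. If they are not released and $F_N=1$, then by (12) the number of points it fails to beat is (13). Therefore
$$\liminf\mathrm{err}\ge\delta+2\alpha(1-\delta)\ge2\alpha+\delta/2 .$$

**The term in $\epsilon$.** Here we need a rule under which $r_{Nj}$ rarely depends on $\omega$. We obtain it by letting the data select a set of about $4\alpha N$ indices. Put
$$M=\lfloor4\alpha n\rfloor,\qquad b=\tfrac12(1-n^{-1/3}),\qquad\tau=\min\{1,\eta/(16\alpha^2)\},$$
and use the flag mechanism with $\delta=0$. Then $q-b\to\frac12\tanh(\epsilon/2)$.

Call a set $C\subseteq[N]$ of size $N-M$ a *block*, and give it the value
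$$H(C)=\sum_{l\in C}V_l\bmod L .$$
Each of two distinct blocks contains an index outside the other, so their values are independent and uniform. Call a value *low* if it is less than $\lfloor\tau L/\binom NM\rfloor$. Define the following quantities.

- $H_j$ is the smallest value of a block that avoids $j$.
- $E_{ij}=1$ if some block avoiding both $i$ and $j$ has value $H_j$, and $E_{ij}=0$ otherwise.
- $A_{ij}=\omega(X_i)$ if $H_j$ is low, and $A_{ij}=F_i$ otherwise.

Each is a function of $\omega$, $X_i$ and the multiset $Z_{-ij}$. So we may set
$$r_{ij}=(2L+2)H_j+E_{ij}A_{ij}T_{ij}.$$

*Stability.* The entry $r_{Nj}$ depends on $\omega$ only if some block avoiding $N$ and $j$ has a low value. By the union bound, this has probability at most
$$\binom{N-2}{M-2}\,\tau\Big/\binom NM=\tau\,\frac{M(M-1)}{N(N-1)}\le16\alpha^2\tau\le\eta .$$
Thus (4) holds.

*Miscoverage.* The block values are all distinct except with probability at most $4^N/L\to0$. When they are distinct, let $H_*$ be the smallest value and let $U$ be the complement of the block that attains it. Then $|U|=M$. We have $H_j=H_*$ for $j\in U$, and $H_j\ge H_*+1$ for $j\notin U$.

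By symmetry, given that the values are distinct and given $H_*$, the event $N\in U$ has probability $M/N\to4\alpha$. By pairwise independence and Bonferroni's inequality,
$$\pi:=\mathbb P(H_*\text{ is low})\ge\tau-\tau^2/2-o(1)\ge\tau/2-o(1).$$

Suppose that $N\in U$. For $j\notin U$,
$$r_{Nj}\ge(2L+2)(H_*+1)>(2L+2)H_*+2L+1\ge r_{jN},$$
so $N$ beats $j$. For distinct $i,j\in U$ we have $E_{ij}=1$, and hence
$$r_{ij}=(2L+2)H_*+A_iT_{ij},$$
where $A_i=\omega(X_i)$ if $H_*$ is low and $A_i=F_i$ otherwise.

Given the $V_l$ and distinct $W_l$, the bits $A_i$ are independent. They have mean $b$ for $i\le n$. The bit $A_N$ has mean $q$ if $H_*$ is low and mean $b$ otherwise. If $A_N=1$, apply (12) to $J=\{j\in U\setminus\{N\}:A_j=1\}$. The test point then fails to beat $bM/2+O_P(\sqrt n)$ points, which is again (13). By (11),
$$\mathrm{err}\ge4\alpha\big(b+\pi(q-b)\big)-o(1)\ge2\alpha+\alpha\tau\tanh(\epsilon/2)-o(1).$$
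Since $\alpha\tau=\min\{\alpha,\eta/(16\alpha)\}$, this completes the proof. ∎
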